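# Optimal Approximate Inference via Perturbed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The total weight $Z$ of a non-negative function on $\{-1,1\}^n$ can be bracketed by maximizing the function's logarithm under random linear perturbations. Kuck, Sabharwal and Ermon derived such brackets from weighted Rademacher complexity, but their upper and lower bounds can differ by a factor of $2^n$. Using the same samples, we reduce this factor to $(25/16)^{n+o(n)}$. With logistic perturbations we reduce it to $(e/2)^{n+o(n)}$. In each case both endpoints are asymptotically optimal at every value of the underlying complexity, even against adaptive algorithms making subexponentially many optimization calls. We also determine what additional calls are worth. With $k$ arbitrary linear perturbations, the smallest worst-case width of a confidence interval for $\ln Z$ is

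$$(1-\ln 2)\,n-\sqrt{(2\pi^2/3-6)\,n\ln k}+O(\sqrt n+\ln k),$$

and a simple non-adaptive algorithm attains it.

## 1 Introduction

Partition functions, propositional model counts and permanents are all sums of exponentially many non-negative terms. The largest term of such a sum is often much easier to find than the sum itself, so it is natural to ask how much an optimizer reveals about the total. Hashing methods obtain constant-factor estimates by adding random parity constraints (Ermon et al. 2013; Chakraborty, Meel and Vardi 2013), which can destroy the structure that made optimization easy. Linear perturbations preserve that structure in cut, matching and submodular problems.

Counting by random linear optimization goes back to Barvinok (1997). For unweighted sets, Barvinok and Samorodnitsky (2001) found the sharp relation between cardinality and the average optimum under random signs. They later introduced logistic perturbations and proved an optimality property of the logistic law among estimates based on an expected maximum (Barvinok and Samorodnitsky 2007). For general weights, unary Gumbel perturbations, which are equivalent to logistic ones, give an upper bound on the partition function (Hazan and Jaakkola 2012; Shpakova and Bach 2016). Lower bounds and exponential-moment variants were developed by Hazan, Maji and Jaakkola (2013) and Balog et al. (2017). For the special class of log-supermodular weights, Liu and Yin (2026) recently obtained accurate estimates in subexponential time.

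Kuck, Sabharwal and Ermon (2018), henceforth KSE, treat arbitrary weights. Their main theorem turns $k$ sign-perturbed optima, together with the largest and smallest positive weights, into a confidence interval for $\ln Z$. In the worst case its width is $n\ln2$, which the largest weight alone already guarantees.

We improve that theorem in three steps.

1. From the same data we compute an interval inside theirs, of width at most $2n\ln(5/4)+O(\sqrt{n/k})$. Logistic perturbations give width $(1-\ln2)n+O(\sqrt{n/k})$ (Theorem 1).
2. At every value of the expected optimum and the extreme weights, neither endpoint can be improved by $\Omega(n)$. This holds against all adaptive algorithms making $e^{o(n)}$ calls to the corresponding oracle (Theorem 2).
3. For both oracles we find the optimal worst-case width to second order (Theorem 3). The second term is negative and of order $\sqrt{n\ln k}$, so polynomially many calls beat the guarantee that averaging gives with infinitely many.

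To our knowledge, the optimal width for arbitrary linear queries was not previously known, even to first order or for unweighted sets.

## 2 Background

Logarithms are natural unless marked otherwise. We write $\Omega=\{-1,1\}^n$, $\bar u=1-u$ and $h(u)=-u\ln u-\bar u\ln\bar u$. Two constants recur:

$$\kappa=1-\ln2\approx0.3069,\qquad \sigma=\sqrt{\pi^2/3-3}\approx0.5384 .$$

**Definition 1.** The *sign law* $\mathsf S$ is uniform on $\{-\ln2,\ln2\}$. The *logistic law* $\mathsf L$ is the law of $\ell=\frac12\ln(p/\bar p)$ for $p$ uniform on $(0,1)$.

KSE use signs $\pm1$ with base-two logarithms, which becomes $\mathsf S$ in our units. The logistic law has distribution function $(1+\tanh t)/2$ and variance $\pi^2/12$. Integration gives

$$\mathbb E|\ell+t|=\ln(2\cosh t),\qquad \mathbb E\ln\cosh\ell=\kappa. \tag{1}$$

In particular, both laws have mean absolute value $\ln2$.

We use three classical facts.

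**Proposition 1** (see Boucheron, Lugosi and Massart 2013). Let $c_1,\dots,c_n$ be i.i.d.

- (McDiarmid) If changing one argument changes $F$ by at most $d$, then $\Pr[|F-\mathbb EF|\ge t]\le2e^{-2t^2/(nd^2)}$.
- (Efron–Stein) If $F$ is 1-Lipschitz in each argument, then $\operatorname{Var}F\le n\operatorname{Var}c_1$.
- (Bernstein) If $c_i\sim\mathsf L$ and each $F_i$ is 2-Lipschitz, then $\Pr[\sum_i(F_i(c_i)-\mathbb EF_i(c_i))\ge C\sqrt{nt}]\le e^{-t}$ for $0\le t\le n$, with $C$ an absolute constant.

Let $\mathrm{Vol}(d)=\sum_{j\le d}\binom nj$. For $d\ge0$, $\ln\mathrm{Vol}(d)=nh(\min\{d/n,1/2\})+O(\ln 2n)$.

**Proposition 2** (Harper 1966). If $D\subseteq\Omega$ and $|D|\ge\mathrm{Vol}(d)$ with $d\ge0$, then for every $j\ge0$ at least $\mathrm{Vol}(d+j)$ points lie within Hamming distance $j$ of $D$.

**Proposition 3** (Cover 1965). At most $2^{n^2+1}$ subsets of $\Omega$ are *halfspaces*, that is, of the form $\{\mathbf x:\langle\mathbf c,\mathbf x\rangle>t\}$.

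## 3 Problem Setup

Let $w:\Omega\to[0,\infty)$ be not identically zero, and let $Z(w)=\sum_{\mathbf x}w(\mathbf x)$. Let $m$ and $M$ be the logarithms of its smallest and largest positive values.

**Assumption 1.** We access $w$ through an oracle that, given $\mathbf c$, returns

$$\delta(\mathbf c,w)=\max_{\mathbf x\in\Omega}\{\langle\mathbf c,\mathbf x\rangle+\ln w(\mathbf x)\}.$$

The *sign oracle* accepts $\mathbf c\in\{\pm\ln2\}^n$. The *real oracle* accepts every $\mathbf c\in\mathbb R^n$.

The sign oracle is the access used by the algorithm of KSE. The cut, matching and submodular solvers that implement it also implement the real oracle.

A *$k$-call procedure* receives $n,m,M$, makes at most $k$ oracle calls, and reports an interval. It may be randomized and adaptive, and its computation is unrestricted. It is *valid* if, for every $w$, the interval contains $\ln Z(w)$ with probability at least $0.95$. Let $W_{\rm sign}(n,k)$ and $W_{\rm real}(n,k)$ be the infimum, over valid procedures for the respective oracle, of the largest width reported.

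## 4 Optimal Bounds on $Z(w)$

**Definition 2.** For $\nu\in\{\mathsf S,\mathsf L\}$, the *weighted complexity* of $w$ is $\mathcal R_\nu(w)=\mathbb E\,\delta(\mathbf c,w)$, where the $c_i$ are i.i.d. with law $\nu$.

Thus $\mathcal R_{\mathsf S}$ is the weighted Rademacher complexity of KSE. For both laws, $M\le\mathcal R_\nu(w)\le M+n\ln2$.

### 4.1 Algorithmic Strategy

A perturbed objective value is the sum of a log-weight $a$ and an alignment $ny$ with the noise. We show that alignment controls entropy from both sides. Optimizing over the unknown split $(a,y)$ then bounds $\ln Z$ in terms of $\mathcal R_\nu$, which a sample mean estimates. To reach the optimal second-order term we replace the sample mean by a sample maximum.

The matching impossibility results hide a large clustered set behind a much smaller scattered one. With high probability the scattered set answers every query, so the oracle never reveals whether the cluster is present.

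### 4.2 Relating Weighted Complexity to Total Weight

For $0\le y\le\ln2$ define

$$\phi_\nu(y)=\sup_{t\ge0}\{ty-\mathbb E_{c\sim\nu}\ln\cosh(tc)\},\qquad \chi_{\mathsf S}(y)=h(y/\ln4),\qquad \chi_{\mathsf L}(y)=y .$$

For signs, $\phi_{\mathsf S}(y)=\ln2-h(\frac12-y/\ln4)$. Since $|z|-\ln2\le\ln\cosh z\le z^2/2$, each $\phi_\nu$ is finite and vanishes only at $0$. As a supremum of affine functions, it is therefore convex, continuous and strictly increasing.

**Lower bound.** A maximizer can align well with the noise only if it has large entropy.

**Lemma 1.** There are $a\in[m,M]$ and $y\in[0,\ln2]$ with $a+ny=\mathcal R_\nu(w)$ and $\ln Z(w)\ge a+n\phi_\nu(y)$.

**Upper bound.** Conversely, a distribution of large entropy can be coupled with the noise so that the two align.

**Lemma 2.** There are $a\in[m,M]$ and $y\in[0,\ln2]$ with $a+ny\le\mathcal R_\nu(w)$ and $\ln Z(w)\le a+n\chi_\nu(y)$.

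For indicator functions and $\nu=\mathsf S$, these lemmas reduce to Theorem 3.9 of Barvinok and Samorodnitsky (2001). For $\nu=\mathsf L$, Lemma 2 is the known bound $\ln Z\le\mathcal R_{\mathsf L}$.

### 4.3 Bounding the Weighted Sum $Z(w)$

**Proposition 4.** Let $\bar\delta_k$ be the mean of $k$ independent samples of $\delta(\mathbf c,w)$. With probability at least $0.95$, $|\bar\delta_k-\mathcal R_\nu(w)|\le\varepsilon_\nu$, where

$$\varepsilon_{\mathsf S}=(\ln2)\sqrt{2n\ln(40)/k},\qquad\varepsilon_{\mathsf L}=\sqrt{17n/k}.$$

*Proof.* For $\mathsf S$, apply McDiarmid's inequality to the $nk$ signs with $d=2\ln2/k$. For $\mathsf L$, Efron–Stein gives $\operatorname{Var}\bar\delta_k\le\pi^2n/(12k)$, and Chebyshev's inequality applies. ∎

For $M\le r\le M+n\ln2$, and with $(a,y)$ ranging over $[m,M]\times[0,\ln2]$, put

$$\Psi^-_\nu(r)=\max\Big\{M,\ \min_{a+ny\ge r}\big(a+n\phi_\nu(y)\big)\Big\},\qquad \Psi^+_\nu(r)=\max_{a+ny\le r}\big(a+n\chi_\nu(y)\big).$$

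> **Algorithm 1: Bounds from the sample mean**
>
> **Inputs:** $k$, $\nu$, $m$, $M$.
>
> 1. Compute $\bar\delta_k$ using $k$ oracle calls.
> 2. Let $r^\pm$ be the point of $[M,M+n\ln2]$ nearest to $\bar\delta_k\pm\varepsilon_\nu$.
> 3. Output $[\Psi_\nu^-(r^-),\Psi_\nu^+(r^+)]$.

**Theorem 1.** Algorithm 1 is valid. Its width is at most $2n\ln\frac54+2\varepsilon_{\mathsf S}$ for $\nu=\mathsf S$, and at most $\kappa n+2\varepsilon_{\mathsf L}$ for $\nu=\mathsf L$. For $\nu=\mathsf S$, on the event of Proposition 4, its interval lies inside the KSE interval computed from the same samples and slack.

KSE use the slightly smaller slack $(\ln2)\sqrt{6n/k}$, for which McDiarmid's inequality gives confidence $0.95$ on each side separately. The inclusion holds for any common slack. If $m$ or $M$ is unknown, omit every constraint and step involving it; validity and the width bounds are unaffected.

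The next theorem shows that neither choosing queries differently nor using the individual answers can improve the functions $\Psi_\nu^\pm$.

**Theorem 2.** Take $\nu=\mathsf S$ with the sign oracle, or $\nu=\mathsf L$ with the real oracle. Let $\ln k=o(n)$, and let $m\le M\le r\le M+n\ln2$ depend arbitrarily on $n$. For all large $n$ there is a $w$ with extreme log-weights $m,M$ and $\mathcal R_\nu(w)=r+o(n)$ such that the following holds. On $w$, every valid $k$-call procedure reports, with probability at least $0.8$, a lower endpoint at most $\Psi^-_\nu(r)+o(n)$ and an upper endpoint at least $\Psi^+_\nu(r)-o(n)$.

### 4.4 The Value of Additional Calls

In Theorem 1, more calls only remove a slack of order $\sqrt n$. They can achieve more than that.

**Theorem 3.** For all $n,k\ge1$, with absolute implied constants,

$$W_{\rm sign}(n,k)=2n\ln\tfrac54-(\ln2)\sqrt{2n\ln k}+O(\sqrt n+\ln k),$$

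$$W_{\rm real}(n,k)=\kappa n-\sigma\sqrt{2n\ln k}+O(\sqrt n+\ln k).$$

The lower bound on $W_{\rm real}$ holds even if $w$ is promised to be an indicator function. For $n\ge6$ and $k\ge120$, Algorithm 2 attains both widths.

The second term dominates the error whenever $k\to\infty$ and $\ln k=o(n)$. Algorithm 2 is non-adaptive and needs neither $m$ nor $M$.

> **Algorithm 2: Bounds from the sample maximum**
>
> **Inputs:** $n\ge6$, $k\ge120$.
>
> 1. Draw independent queries $\mathbf c^1,\dots,\mathbf c^k$ and set $\Delta$ as follows.
>
>    *Sign oracle.* Draw the queries uniformly. Let $d_k$ be the largest integer with $(2^{-n}\mathrm{Vol}(d_k))^k\le1/40$. Set
>    $$\Delta=n\ln\tfrac54+\ln\big(1+2^{n-2d_k}(5/4)^n\big).$$
>
>    *Real oracle.* Set $s=\min\{n/12,\ \sigma\sqrt{2n\ln(k/120)}\}$, $J=\lceil\sqrt{n/2}\rceil$ and $b_j=j/(2J)$ for $0\le j\le J$. For each query, choose $j$ with probability proportional to $\omega_j=\exp(b_js-n\sigma^2b_j^2/2)$. Then draw $p_1,\dots,p_n$ independently from $\mathrm{Beta}(1-b_j,1-b_j)$ and let $c_i=\frac12\ln(p_i/\bar p_i)$. Set
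>    $$\Delta=\kappa n-s+\sqrt{2n}.$$
>
> 2. Let $T^*$ be the largest value of $T(\mathbf c)=\delta(\mathbf c,w)-\sum_i\ln\cosh c_i$ among the queries.
> 3. Output $[T^*-\ln(40k),\ T^*+\Delta]$.

## 5 Comparison with Earlier Bounds

The table gives the worst-case ratio of the upper to the lower bound on $Z$, ignoring factors $e^{o(n)}$.

| Method | Oracle | Weights | Ratio |
|---|---|---|---|
| KSE | sign | arbitrary | $2^n$ |
| Gumbel bounds used as the baseline in KSE | real | arbitrary | at least $2^n$ |
| Barvinok and Samorodnitsky (2001), Theorem 3.9 | sign | $0/1$ only | $\approx1.540^n$ |
| Algorithm 1, signs | sign | arbitrary | $1.5625^n$, optimal |
| Algorithm 1, logistic | real | arbitrary | $(e/2)^n\approx1.359^n$, optimal |

The first ratio is attained by the indicator of an $n/2$-dimensional subcube with one extra point of weight $4^{-n}$. The second follows by taking $w$ constant. One could also pair the logistic upper bound with a Massart-type union bound. Since $\mathbb Ee^\ell=\pi/2$, this guarantees $(\pi/2)^n\approx1.571^n$.

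We report no new experiments, but the mean optima in Table 1 of KSE can be substituted into Algorithm 1. Even with our larger slack, the upper bound on $\ln Z$ for `log-1` falls from 438 to about 292. The lower bound for `sat-grid-pbl-0030` rises from 144 to about 220.

## 6 Conclusion

For subexponential budgets, we have determined how accurately a linear-perturbation oracle can bracket an arbitrary weighted sum. Sample means give optimal endpoints to first order, and sample maxima give the optimal worst-case width to second order. The impossibility results concern black-box access, so they do not restrict methods that exploit a model's structure or add nonlinear constraints. Theorem 3 is not informative when $\ln k$ is proportional to $n$.

## Appendix

Sections A–C analyze Algorithm 1, and Section D analyzes Algorithm 2. Section E proves the impossibility results. We write $Z=Z(w)$ and $\mu=w/Z$.

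### A. Lower Bound

*Proof of Lemma 1.* The argument is an entropy bound on selection bias, in the manner of Russo and Zou (2016). Let $X$ attain $\delta(\mathbf c,w)$, with ties broken by a fixed rule, and let $\rho$ be its law. Put $a=\mathbb E\ln w(X)$ and $ny=\mathbb E\langle\mathbf c,X\rangle$. Then $a\in[m,M]$ and $a+ny=\mathcal R_\nu(w)\ge M$, so $0\le y\le\mathbb E|c_1|=\ln2$.

For $t\ge0$,

$$\rho(X)\prod_i\frac{e^{tc_iX_i}}{\cosh tc_i}\le\sum_{\mathbf x}\rho(\mathbf x)\prod_i(1+x_i\tanh tc_i).$$

The right side has mean one by symmetry. Taking logarithms and applying Jensen's inequality shows that the entropy of $X$ is at least $n(ty-\mathbb E\ln\cosh tc_1)$. Hence it is at least $n\phi_\nu(y)$. Non-negativity of $\mathrm{KL}(\rho\|\mu)$ says that $\ln Z$ is at least $a$ plus this entropy. ∎

### B. Upper Bound

We use a sequential threshold coupling. It underlies the induction of Barvinok and Samorodnitsky (2007) and appears explicitly in Liu and Yin (2026). Given $\mathbf p\in(0,1)^n$, define $X$ recursively by

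$$u_i=\mu(x_i=1\mid x_{<i}=X_{<i}),\qquad X_i=1\iff p_i>\bar u_i. \tag{2}$$

If $\mathbf p$ is uniform, then $X$ has law $\mu$.

*Proof of Lemma 2.* Take $\mathbf p$ uniform. Let $c_i=(\ln2)\operatorname{sign}(p_i-\frac12)$ for $\mathsf S$, and $c_i=\frac12\ln(p_i/\bar p_i)$ for $\mathsf L$. Then

$$\mathbb E[c_iX_i\mid p_{<i}]=2\int_{\bar u_i}^1c_i\,dp_i=\begin{cases}(\ln4)\min\{u_i,\bar u_i\},&\nu=\mathsf S,\\ h(u_i),&\nu=\mathsf L.\end{cases}$$

Call this quantity $y_i$. In both cases $y_i\in[0,\ln2]$ and $h(u_i)=\chi_\nu(y_i)$.

Put $a=\mathbb E\ln w(X)$ and $y=\frac1n\sum_i\mathbb Ey_i$. Evaluating the objective at $X$ gives $\mathcal R_\nu(w)\ge a+ny$. By the chain rule for entropy and concavity of $\chi_\nu$,

$$\ln Z=a+\sum_i\mathbb Eh(u_i)\le a+n\chi_\nu(y).\qquad∎$$

### C. Proof of Theorem 1

**Validity.** Lemmas 1 and 2 give $\Psi_\nu^-(\mathcal R_\nu)\le\ln Z\le\Psi_\nu^+(\mathcal R_\nu)$. Both functions are non-decreasing, and $r^-\le\mathcal R_\nu\le r^+$ on the event of Proposition 4.

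**Width.** Taking $t=1$ shows that $y-\phi_\nu(y)\le\mathbb E\ln\cosh c_1$, which is $\ln\frac54$ for $\mathsf S$ and $\kappa$ for $\mathsf L$. The tangent inequality

$$h(u)\le u\ln(\bar\beta/\beta)-\ln\bar\beta\qquad(0<\beta<1) \tag{3}$$

at $\beta=1/5$ gives $\chi_{\mathsf S}(y)-y\le\ln\frac54$, while $\chi_{\mathsf L}(y)-y=0$. The width bounds follow because $r^+-r^-\le2\varepsilon_\nu$.

**Inclusion.** Let $\varepsilon$ be the common slack and suppose $|\bar\delta_k-\mathcal R_{\mathsf S}|\le\varepsilon$. Then $r^+\le\bar\delta_k+\varepsilon$ and $r^-\ge\bar\delta_k-\varepsilon$.

In our units, the KSE upper endpoint equals

$$\max_{a\in[m,M]}\{a+(\bar\delta_k+\varepsilon-a)\log_2(\bar\beta/\beta)\}-n\ln\bar\beta$$

for some $\beta\in(0,\frac12]$. By (3), $a+n\chi_{\mathsf S}(y)\le a+\frac12ny\log_2(\bar\beta/\beta)-n\ln\bar\beta$. This is at most the KSE endpoint whenever $a+ny\le r^+$.

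Their lower endpoint is the larger of $M$ and $m+\lambda(\bar\delta_k-\varepsilon-m)-\frac12\lambda^2n\ln2$, for some $\lambda\in[0,1]$ (their derivation excludes negative $\lambda$). We have $\phi_{\mathsf S}(y)\ge\lambda y-\frac12\lambda^2(\ln2)^2$. Also, $a+ny\ge r^-$ implies $a+\lambda ny\ge m+\lambda(r^--m)$. So $\Psi^-_{\mathsf S}(r^-)$ is at least their lower endpoint. ∎

### D. Tightening the Bounds with Sample Maxima

This section proves the upper bounds in Theorem 3. Theorem 1 covers $n<6$ and $k<120$, so assume $n\ge6$ and $k\ge120$.

#### D.1 The lower endpoint

We have $e^{T(\mathbf c)}\le\sum_{\mathbf x}w(\mathbf x)\prod_i(1+x_i\tanh c_i)$. Each query law is a mixture of products of symmetric laws, so $\mathbb Ee^{T}\le Z$. By Markov's inequality and a union bound,

$$\Pr[T^*>\ln Z+\ln(40k)]\le1/40 .$$

It remains to show that $\Pr[T^*+\Delta<\ln Z]\le1/40$ and to estimate $\Delta$.

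#### D.2 The sign oracle

Since $n\ge6$, we have $d_k\ge0$. Let $t_0$ be the least number for which $D=\{\mathbf v\in\Omega:\delta(\mathbf v\ln2,w)\le t_0\}$ has at least $\mathrm{Vol}(d_k)$ points. Fewer than $\mathrm{Vol}(d_k)$ queries have value below $t_0$. Hence $T^*\ge t_0-n\ln\frac54$ with probability at least $39/40$.

Comparing $\mathbf x$ with its nearest point in $D$ gives $w(\mathbf x)\le e^{t_0}2^{-n}4^{\operatorname{dist}(\mathbf x,D)}$. By Proposition 2, the distance from a uniform point to $D$ is stochastically dominated by $(G-d_k)_+$, where $G\sim\mathrm{Bin}(n,\frac12)$. Therefore

$$Z\le e^{t_0}\,\mathbb E\,4^{(G-d_k)_+}\le e^{t_0}\big(1+2^{n-2d_k}(5/4)^n\big),$$

which proves validity.

To estimate $d_k$, let $S=2G-n$ and $\lambda=(\sqrt{2\ln k}-2)/\sqrt n>0$. Tilt the law of $S$ by the density $e^{\lambda S}/\cosh^n\lambda$. Under the tilted law, $|S-n\tanh\lambda|\le2\sqrt n$ with probability at least $3/4$. Since $\lambda\tanh\lambda-\ln\cosh\lambda\le\lambda^2/2$, the density on this event is at most $e^{n\lambda^2/2+2\lambda\sqrt n}=k/e^2$. Thus

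$$\Pr[S\ge n\tanh\lambda-2\sqrt n]\ge5/k .$$

As $(1-5/k)^k<1/40$ and $\tanh\lambda\ge\lambda-\lambda^2$, it follows that

$$2d_k-n\ge n\tanh\lambda-2\sqrt n-2\ge\sqrt{2n\ln k}-O(\sqrt n+\ln k).$$

Consequently

$$\Delta\le n\ln\tfrac54+\max\big\{0,\ n\ln\tfrac54-(\ln2)\sqrt{2n\ln k}\big\}+O(\sqrt n+\ln k).$$

By the AM–GM inequality, the second entry of the maximum is at least $-O(\ln k)$. This gives the stated width. ∎

#### D.3 A Beta identity

For $0\le b\le\frac12$, the $\mathrm{Beta}(1-b,1-b)$ density is $(u\bar u)^{-b}/C_b$, where $C_b=\Gamma(1-b)^2/\Gamma(2-2b)$. Define $\Lambda(b)=\ln\big((1-b)2^{-b}C_b\big)$.

**Lemma 3.** If $u\sim\mathrm{Beta}(1-b,1-b)$, then for every $p\in(0,1)$,

$$\mathbb E\,(2\max\{up,\bar u\bar p\})^b=e^{-\Lambda(b)}. \tag{4}$$

Moreover,

$$\kappa b-\tfrac12\sigma^2b^2-\tfrac13b^3\le\Lambda(b)\le\kappa b-\tfrac12\sigma^2b^2. \tag{5}$$

*Proof.* We have $up>\bar u\bar p$ exactly when $u>\bar p$. So the expectation in (4) equals

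$$\frac{2^b}{C_b}\Big(p^b\int_{\bar p}^1\bar u^{-b}du+\bar p^{\,b}\int_0^{\bar p}u^{-b}du\Big)=\frac{2^b(p+\bar p)}{(1-b)C_b}.$$

The duplication formula gives $e^{\Lambda(b)}=2^b\,\Gamma(\frac32)\Gamma(2-b)/\Gamma(\frac32-b)$. With $\psi$ the digamma function,

$$\Lambda(0)=0,\quad\Lambda'(0)=\ln2-\psi(2)+\psi(\tfrac32)=\kappa,\quad\Lambda''(0)=\psi'(2)-\psi'(\tfrac32)=-\sigma^2 .$$

Finally,

$$\Lambda'''(b)=-2\sum_{j\ge0}\big[(j+\tfrac32-b)^{-3}-(j+2-b)^{-3}\big].$$

The series alternates with decreasing terms, the first of which is at most one. Hence $-2\le\Lambda'''\le0$, and Taylor's theorem gives (5). ∎

#### D.4 The real oracle

Let $P_b$ be the law of $\mathbf p$ with i.i.d. $\mathrm{Beta}(1-b,1-b)$ coordinates. Define $X$ by (2), and put $q_i=\mu(X_i\mid X_{<i})$. Set $V_i=\bar p_i/q_i$ if $X_i=1$, and $V_i=p_i/q_i$ otherwise.

Under $P_0$, given $p_{<i}$ and $X_i$, the variable $V_i$ is uniform on $(0,1)$. The conditional law of $X_i$ depends only on $X_{<i}$. So under $P_0$ the $V_i$ are i.i.d. uniform and independent of $X\sim\mu$.

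Define

$$\xi_i(b)=\ln\big(2q_i(1-q_iV_i^{1/(1-b)})\big),\qquad\xi(b)=\sum_i\xi_i(b).$$

We have $w(X)=Z\prod_iq_i$ and $e^{c_iX_i}/\cosh c_i=2(1-q_iV_i)$. Evaluating the objective at $X$ gives

$$T(\mathbf c)\ge\ln Z+\xi(0). \tag{6}$$

**Step 1: change of measure.** Since $p_i\bar p_i=V_ie^{\xi_i(0)}/2$,

$$\frac{dP_b}{dP_0}=e^{-b\xi(0)-n\Lambda(b)}\prod_i(1-b)V_i^{-b}.$$

The last product changes the law of each $V_i$ to that of $V_i^{1/(1-b)}$ and leaves the law of $X$ unchanged. Hence

$$P_b[\xi(0)\ge-\Delta]=\mathbb E_0\big[e^{-b\xi(b)-n\Lambda(b)}\,\mathbf 1\{\xi(b)\ge-\Delta\}\big]. \tag{7}$$

**Step 2: the path $b\mapsto\xi(b)$ is increasing and Lipschitz.** Write $z=V_i^{1/(1-b)}$. For $b\le\frac12$,

$$0\le\xi_i'(b)=\frac1{1-b}\cdot\frac{q_iz\ln(1/z)}{1-q_iz}\le\frac{2z\ln(1/z)}{1-z}\le2 .$$

Consequently $\xi(b_j)-\xi(b_{j-1})\le n/J\le\sqrt{2n}$.

**Step 3: the path reaches $-\Delta$ with probability at least one half.** Work under $P_0$, conditionally on $p_{<i}$. We have $\xi_i(0)=\ln(2\max\{u_ip_i,\bar u_i\bar p_i\})$, and integration gives, for $t>0$,

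$$\mathbb E\max\{u_ip_i,\bar u_i\bar p_i\}^t=\frac{1-(1-u_i^t)(1-\bar u_i^t)}{1+t}.$$

Expanding at $t=0$ shows that $\xi_i(0)-\ln2$ has mean $-1$ and second moment $2-2\ln u_i\ln\bar u_i\le2$. The product of logarithms is read as zero when $u_i\in\{0,1\}$.

Because $\xi_i(0)\le\xi_i(\frac12)\le\ln2$, the conditional variance of $\xi_i(\frac12)$ is also at most 2. Furthermore,

$$\xi_i(\tfrac12)-\xi_i(0)=\ln\frac{1-q_iV_i^2}{1-q_iV_i}\ge q_i(V_i-V_i^2).$$

The right side has conditional mean $(u_i^2+\bar u_i^2)/6\ge1/12$. So $\xi(\frac12)$ is at least $-\kappa n+n/12$ plus a centered martingale sum of variance at most $2n$. Since $s\le n/12$, Cantelli's inequality gives

$$P_0[\xi(\tfrac12)\ge-\Delta]\ge\tfrac12 .$$

**Step 4: the first crossing.** On that event, let $j$ be the first index with $\xi(b_j)\ge-\Delta$. Either $b_j=0$, or Step 2 gives $\xi(b_j)\le-\Delta+\sqrt{2n}=s-\kappa n$. In both cases (5) yields

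$$b_j\xi(b_j)+n\Lambda(b_j)\le\ln\omega_j .$$

Multiply (7) at $b=b_j$ by $\omega_j$ and sum over the grid. The first crossing contributes at least one inside the expectation, so

$$\sum_j\omega_j\,P_{b_j}[\xi(0)\ge-\Delta]\ge\tfrac12 .$$

The sum of a non-negative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. As $J\le\sqrt{2n}$,

$$\sum_j\omega_j\le e^{s^2/(2n\sigma^2)}\Big(1+\frac{2J\sqrt{2\pi}}{\sigma\sqrt n}\Big)\le\frac k{120}\cdot15 .$$

By (6), each query therefore satisfies $T\ge\ln Z-\Delta$ with probability at least $4/k$. All $k$ queries fail with probability at most $e^{-4}<1/40$, which proves validity.

Finally, $\sigma\sqrt{2n\ln k}\le n/12+6\sigma^2\ln k$. Hence $s\ge\sigma\sqrt{2n\ln k}-O(\sqrt n+\ln k)$ whichever term attains the minimum defining $s$. This gives the stated width. ∎

### E. Optimality

Throughout this section, $\tau=\sqrt{2n\ln(20k)}$.

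Barvinok and Samorodnitsky (2001) identified random sets and Hamming balls as the extremal unweighted examples for signs, and noted the resulting limit on Hamming-distance queries. We superimpose such sets at different weights. For real queries we replace the ball by a typical set of a random product law. The scattered set is an ε-net (Haussler and Welzl 1987). For the real oracle, its size in the worst case is about $(2/\sqrt e)^n$, the volume threshold for random $0/1$ polytopes found by Dyer, Füredi and McDiarmid (1992).

#### E.1 Hiding one set behind another

**Lemma 4.** Let $A$ be a non-empty proper subset of $\Omega$, and let $a,a'\in[m,M]$. Let $B$ be a random subset with $\Pr[\max\{|B|,1\}\ge K]\ge0.95$. Suppose that every $\mathbf c$ accepted by the oracle satisfies

$$\Pr\big[a'+\delta(\mathbf c,1_B)>a+\delta(\mathbf c,1_A)\big]\le\frac1{20k}. \tag{8}$$

Then there is a $w_0$ with extreme log-weights $m,M$ such that:

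1. $Z(w_0)\le e^a|A|+2e^M$.
2. $a+\mathcal R_\nu(1_A)\le\mathcal R_\nu(w_0)\le\max\{a+\mathcal R_\nu(1_A),M\}+O(\sqrt n)$.
3. On $w_0$, every valid $k$-call procedure reports, with probability at least $0.8$, a lower endpoint at most $\ln Z(w_0)$ and an upper endpoint at least $a'+\ln(K/2)$.

*Proof.* Fix $\mathbf z\in A$ and $\mathbf z'\notin A$, and let

$$w_0=\max\{e^a1_A,\ e^M1_{\{\mathbf z\}},\ e^m1_{\{\mathbf z'\}}\},\qquad w_1=\max\{w_0,\ e^{a'}1_{B\setminus\{\mathbf z'\}}\}.$$

Both have extreme log-weights $m,M$, and $Z(w_1)\ge\frac12e^{a'}\max\{|B|,1\}$. Part 1 is immediate.

For part 2, $\delta(\mathbf c,w_0)$ is the maximum of three variables with means $a+\mathcal R_\nu(1_A)$, $M$ and $m$. Each has variance $O(n)$ by Efron–Stein.

For part 3, run the procedure on $w_0$ and $w_1$ with the same random choices. Its queries on $w_0$ are independent of $B$. By (8), with probability at least $0.95$ all of them have the same answer on $w_1$, and then the two runs coincide. Each run is correct with probability at least $0.95$, and $\max\{|B|,1\}\ge K$ with probability at least $0.95$. All four events hold with probability at least $0.8$. ∎

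**Lemma 5.** For $1\le N\le2^n$ there is a set $A_N$ with $|A_N|\le(n^2+2)2^n/N$ that meets every halfspace of size at least $N$.

*Proof.* Choose $\lceil(n^2+1)2^n/N\rceil$ independent uniform points. They miss any given such halfspace with probability at most $e^{-n^2-1}$. Apply Proposition 3 and a union bound. ∎

In particular, $A_N$ is a proper subset when $N>n^2+2$.

**Sets for the sign oracle.** Hamming balls are halfspaces. So $A=A_{\mathrm{Vol}(d)}$ satisfies $\delta(\mathbf c,1_A)\ge(n-2d)\ln2$ for every sign query. Let $B$ be the ball of radius $d'$ about a uniform point $\mathbf v$, taken to be empty if $d'<0$. Then $\delta(\mathbf c,1_B)\le\langle\mathbf c,\mathbf v\rangle+2d'\ln2$. By Hoeffding's inequality, (8) holds provided

$$a'+(2d'+\tau)\ln2\le a+(n-2d)\ln2. \tag{9}$$

**Sets for the real oracle.** For $\mathbf u\in(0,1)^n$, let $Q_{\mathbf u}$ be the product law on $\Omega$ with $Q_{\mathbf u}(x_i=1)=u_i$.

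**Lemma 6.**

(a) Let the $u_i$ be i.i.d., let $H=\mathbb Eh(u_1)$, and set $B=\{\mathbf x:|\ln Q_{\mathbf u}(\mathbf x)+nH|\le7\sqrt n\}$. Then $|B|\ge\frac12e^{nH-7\sqrt n}$ with probability at least $0.95$.

(b) Let $N\le2^{n-1}$. For each $\mathbf c\in\mathbb R^n$ there is a $\mathbf p\in(0,1)^n$ such that

$$\langle\mathbf c,\mathbf x\rangle>\delta(\mathbf c,1_{A_N})\quad\Longrightarrow\quad\ln Q_{\mathbf p}(\mathbf x)\ge-\ln N-6\sqrt n .$$

*Proof.* We use the bound $u\ln^2u+\bar u\ln^2\bar u\le8/e^2<1.1$.

(a) Draw $\mathbf u$ and then $X\sim Q_{\mathbf u}$. The variable $\ln Q_{\mathbf u}(X)$ is a sum of i.i.d. terms, with total mean $-nH$ and variance at most $1.1n$. By Chebyshev's inequality, $\Pr[X\notin B]\le1/40$. By Markov's inequality, $Q_{\mathbf u}(B)\ge\frac12$ with probability at least $0.95$. Each point of $B$ has mass at most $e^{-nH+7\sqrt n}$, and the claim follows.

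(b) The halfspace $D=\{\mathbf x:\langle\mathbf c,\mathbf x\rangle>\delta(\mathbf c,1_{A_N})\}$ misses $A_N$, so $|D|<N$. Assume it is non-empty. The product law proportional to $e^{t\langle\mathbf c,\mathbf x\rangle}$ gives $D$ mass below $\frac12$ at $t=0$, and mass tending to one as $t\to\infty$. Choose $t>0$ where the mass is $\frac12$, and call this law $Q_{\mathbf p}$. Let $H'$ be its entropy.

By Chebyshev's inequality, the points with $|\ln Q_{\mathbf p}(\mathbf x)+H'|\le2.1\sqrt n$ carry mass at least $\frac34$. They therefore carry mass at least $\frac14$ both inside and outside $D$. Those inside show that $N>\frac14e^{H'-2.1\sqrt n}$. Every point of $D$ is more likely than every point outside it. Hence, for $\mathbf x\in D$,

$$\ln Q_{\mathbf p}(\mathbf x)\ge-H'-2.1\sqrt n\ge-\ln(4N)-4.2\sqrt n\ge-\ln N-6\sqrt n.\qquad∎$$

#### E.2 Proof of Theorem 2

Here $\tau=o(n)$. Let $(a,y)$ attain the minimum in the definition of $\Psi^-_\nu(r)$. Since $a\le r$ and $\phi_\nu$ is increasing, $a+ny=r$. In each case we apply Lemma 4 with a set $A$ satisfying

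$$\ln|A|\le n\phi_\nu(y)+o(n). \tag{10}$$

Part 1 of that lemma then gives $\ln Z(w_0)\le\Psi_\nu^-(r)+o(n)$, which settles the lower endpoint.

Lemma 1 applied to $1_A$ gives $n\phi_\nu(\mathcal R_\nu(1_A)/n)\le\ln|A|$. The inverse of $\phi_\nu$ is uniformly continuous, so $\mathcal R_\nu(1_A)\le ny+o(n)$. Part 2 of Lemma 4 now gives $\mathcal R_\nu(w_0)\le r+o(n)$.

It remains to verify (8), (10), the upper endpoint, and $\mathcal R_\nu(w_0)\ge r-o(n)$.

**Sign oracle.** Let $(a',y')$ attain $\Psi^+_{\mathsf S}(r)$, and use the sets of Section E.1 with

$$d=\lceil n(\tfrac12-y/\ln4)\rceil+3,\qquad d'=\lfloor ny'/\ln4-\tau/2-4\rfloor .$$

The left side of (9) is at most $r-8\ln2$, and the right side is at least $r-8\ln2$. This proves (8) and also $\mathcal R_{\mathsf S}(w_0)\ge r-8\ln2$. Since $d\ge3$, the set $A$ is proper for large $n$. The estimate for $\mathrm{Vol}$ gives (10) and $\ln\max\{|B|,1\}\ge n\chi_{\mathsf S}(y')-o(n)$. So the upper endpoint is at least $\Psi^+_{\mathsf S}(r)-o(n)$.

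**Real oracle.** Let $f(t)=\mathbb E\ln(2\cosh t\ell)$ and $g(t)=f'(t)=\mathbb E[\ell\tanh t\ell]$. The function $g$ increases continuously from $0$ to $\ln2$ on $[0,\infty)$.

By (1), $f(t)=\mathbb E|t\ell+\ell'|$ for an independent copy $\ell'$, so $f(t)=tf(1/t)$ for $t>0$. Differentiating this identity gives the first equation below. Convexity of $f$ then gives the second:

$$\lambda g(\lambda)+g(1/\lambda)=f(\lambda),\qquad\phi_{\mathsf L}(g(\lambda))=\ln2-g(1/\lambda). \tag{11}$$

Let $C$ be the constant in Proposition 1. Choose $\lambda_n^*\to\infty$ so slowly that

$$(7\lambda_n^*+6)\sqrt n+C\tau+3\ln n=o\big(ng(1/\lambda_n^*)\big).$$

Choose $\lambda\in[1/\lambda_n^*,\lambda_n^*]$ with $g(\lambda)$ nearest to $y$, so that $g(\lambda)=y+o(1)$. Set

$$\ln N=ng(1/\lambda)-(7\lambda+6)\sqrt n-C\tau,\qquad A=A_N,\qquad a'=a .$$

For large $n$ we have $n^3\le N\le2^{n-1}$. So $A$ is proper, and (11) gives (10).

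Take $B$ from Lemma 6(a) with $u_i=(1+\tanh(\ell_i/\lambda))/2$, where the $\ell_i$ are independent with law $\mathsf L$. Then

$$H=f(1/\lambda)-g(1/\lambda)/\lambda=g(\lambda),$$

so we may take $\ln K=ny-o(n)$.

To check (8), fix $\mathbf c$ and take $\mathbf p$ from Lemma 6(b), which does not depend on $\mathbf u$. With $c_i'=\frac12\ln(p_i/\bar p_i)$, let

$$Y=\max_{\mathbf x}\{\lambda\ln Q_{\mathbf u}(\mathbf x)+\ln Q_{\mathbf p}(\mathbf x)\}=\sum_i\Big[|\ell_i+c'_i|-\ln(2\cosh c'_i)-\lambda\ln\big(2\cosh(\ell_i/\lambda)\big)\Big].$$

By (1), $\mathbb EY=-nf(\lambda)$ for every $\mathbf p$. If the event in (8) occurs, some point of $B$ satisfies the hypothesis of Lemma 6(b). Then, by (11),

$$Y\ge-\lambda\big(ng(\lambda)+7\sqrt n\big)-\ln N-6\sqrt n=\mathbb EY+C\tau .$$

Each summand of $Y$ is 2-Lipschitz in $\ell_i$, so Bernstein's inequality proves (8).

Lemma 4 now forces an upper endpoint of at least $a+ny-o(n)=r-o(n)$. This suffices because $\Psi^+_{\mathsf L}(r)\le r$.

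Finally, apply this conclusion to Algorithm 1 with one call. Its upper endpoint is at least $r-o(n)$ with probability at least $0.8$. It is at most $\mathcal R_{\mathsf L}(w_0)+2\sqrt{17n}$ with probability at least $0.95$. These events intersect, so $\mathcal R_{\mathsf L}(w_0)\ge r-o(n)$. ∎

#### E.3 The lower bounds in Theorem 3

We may assume that $n$ is large and $\ln(20k)\le\eta n$ for a small absolute constant $\eta>0$. Otherwise the error term absorbs the other terms.

**Sign oracle.** Use the sets of Section E.1 with

$$M=a'=0,\qquad m=a=-\tfrac n5\ln2,\qquad d=\lceil n/5\rceil,\qquad d'=\lfloor n/5-\tau/2-1\rfloor .$$

Then (9) holds. We have $h(\frac15)=\ln\frac54+\frac25\ln2$ and $h'(\frac15)=\ln4$. Since $\frac25\ln2>\ln\frac54$, part 1 of Lemma 4 gives

$$\ln Z(w_0)\le n\big(\tfrac25\ln2-\ln\tfrac54\big)+O(\ln n).$$

Taylor expansion of $h$ at $\frac15$ gives

$$\ln|B|\ge n\big(\tfrac25\ln2+\ln\tfrac54\big)-\tau\ln2-O(\tau^2/n+\ln n).$$

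By part 3 of Lemma 4, every valid procedure sometimes reports width at least $2n\ln\frac54-\tau\ln2-O(\ln k+\ln n)$. Since $\tau=\sqrt{2n\ln k}+O(\sqrt n)$, this is the required bound.

**Real oracle.** Take $m=M=a=a'=0$, so that both functions in the proof of Lemma 4 are indicators. Put

$$b=\frac{\tau}{n\sigma},\qquad W=\kappa n-\sigma\tau-\frac{nb^2}3 .$$

Take $B$ from Lemma 6(a) with $u_i\sim\mathrm{Beta}(1-b,1-b)$. Take $A=A_N$ with

$$\ln N=n\ln2+W-nH-13\sqrt n .$$

As $b\to0$ we have $H\to\int_0^1h=\frac12$ and $W/n\to\kappa$. So for small $\eta$ and large $n$, we have $b\le\frac12$ and $(\ln N)/n$ is close to $\frac12$. In particular, $n^3\le N\le2^{n-1}$.

Fix $\mathbf c$ and take $\mathbf p$ from Lemma 6(b). The event in (8) implies

$$\prod_i2\max\{u_ip_i,\bar u_i\bar p_i\}=\max_{\mathbf x}2^nQ_{\mathbf u}(\mathbf x)Q_{\mathbf p}(\mathbf x)\ge e^{-W}.$$

By Markov's inequality, (4) and (5), its probability is at most

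$$e^{bW-n\Lambda(b)}\le e^{-b\sigma\tau+n\sigma^2b^2/2}=e^{-\tau^2/(2n)}=\frac1{20k}.$$

Thus Lemma 4 applies with $\ln K=nH-O(\sqrt n)$ and $\ln Z(w_0)\le nH-W+O(\sqrt n)$. Every procedure that is valid on indicator functions therefore sometimes reports width at least

$$W-O(\sqrt n)=\kappa n-\sigma\sqrt{2n\ln k}-O(\sqrt n+\ln k).$$

Together with Section D, this proves Theorem 3. ∎
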